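# Overlapping Interactions and the Minimax Rate for the Linear Coefficient in Partly Linear ANOVA Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a partly linear functional ANOVA model, the canonical parameter of an exponential family is $\beta x$ plus a sum of $p$-smooth terms, each involving at most $d$ further covariates. We study estimation of $\beta$ when the model is correct and the design density is known only to be bounded away from zero and infinity. For every hierarchical model and every $p<d/2$, we prove that the minimax exponent is at most $2p/\kappa$. Here $\kappa=\min_{0\le t\le d}\max(d+t,D_t+2p)$, and $D_t$ counts the covariates that appear in terms of order greater than $t$. The exponent $\min(1/2,2p/\kappa)$ is shown to be exact whenever $d\le2$. It is also exact for arbitrary $d$ if $p\le1$ and intersecting maximal terms have equal order. Thus the rate depends on how the interactions overlap, and not only on their order. In an example with $p<1/2$, the optimal rate is polynomially faster than any rate that holds conditionally on the design.

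*Key words and phrases:* Ancillarity, dimensionality reduction, extended linear model, functional ANOVA model, minimax lower bound, moment matching, partly linear model, random design.

## 1. Introduction

The theory of concave extended linear models in Huang (2001) allows an ANOVA decomposition to contain both parametric and nonparametric components. The basic example is

$$\eta(x,\mathbf z)=\beta x+\sum_{s\in\mathcal S}\eta_s(\mathbf z_s),\tag{1.1}$$

where $\mathcal S$ is a hierarchical collection of subsets of $\{1,\dots,L\}$ and the $\eta_s$ are $p$-smooth. In generalized regression, that theory needs only upper and lower bounds on the design density. With $d=\max_{s\in\mathcal S}\#(s)$ and $p>d/2$, its Corollary 2.2 gives the rate $n^{-p/(2p+d)}$ for every component, and hence for $\beta$. The collection $\mathcal S$ enters only through $d$, in agreement with the dimensionality reduction principle (Stone (1994)).

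How far can the rate for $\beta$ be improved under the same assumption on the design? What happens when $p\le d/2$? Does the best rate still depend on $d$ alone?

For a correctly specified model with $p>d/2$, the best rate is $n^{-1/2}$, as earlier work on linear regression suggests. Below this threshold the answer is combinatorial. We give a lower bound for every $\mathcal S$ and match its exponent for a class of models that contains all those with at most two-factor interactions. Suppose, for instance, that $p<1/2$. The interactions $\{1,2\},\{1,3\}$ lead to the exponent $2p/(2p+3)$. Adding the interaction $\{2,3\}$, or main effects of new covariates, leaves this exponent unchanged. Adding the interaction $\{1,4\}$ lowers it to $p/2$.

Root-$n$ estimation in partly linear models was studied by Donald and Newey (1994), Chen (1995), and Cattaneo, Jansson and Newey (2018). The last paper lets the number of series terms be proportional to $n$, and Theorem 2.2(i) below adapts that idea. Wahl (2014) and Yu, Levine and Cheng (2019) study estimation of one component in the presence of complex additive nuisance components. For a single unstructured nuisance function, rates slower than $n^{-1/2}$ go back to Robins, Li, Tchetgen and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). The use of differences between close observations is taken from the first of these papers and from Yatchew (1997).

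The closest work is that of Aronow and Lopatto (2026), who find the minimax exponent for a constant error variance under a rough design and a saturated regression model; see also Dobriban, Mukherjee, Robins and Wang (2026). Like Aronow and Lopatto, we match density-weighted moments, reweight the priors to remove a normalizing constant, and factor the likelihood over groups of neighboring observations.

In a saturated model such a group lies in one small region. Under (1.1), observations far apart are linked through different terms, and a term of low order may link the entire sample. Our priors remove most of these links and match moments on the remaining hypergraphs. Their existence rests on an argument modeled on the work of Erdős, Lovász and Spencer (1979) on subgraph densities. The upper bound requires a spectral step, related to the diagonal deletion method of Florescu and Perkins (2016). We know of no earlier determination of the exponent for overlapping interactions when $p<d/2$.

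Section 2 states the results. Section 3 examines one model in which the optimal rate cannot be obtained by conditioning on the design. The proofs are in the Appendices.

**Notation.** Norms $\|\cdot\|$ and inner products of functions refer to Lebesgue measure. For operators, $\|\cdot\|$ is the operator norm. Constants $c$ and $C$ do not depend on $n$ or on the unknown distribution. We write $\tilde O$ for a bound that holds up to a power of $\log n$. An event has *high probability* if its probability tends to one uniformly over the model.

## 2. Statement of Main Results

### 2.1. The model

Let $(\mathbf U_i,Y_i)$, $1\le i\le n$, be a random sample, where $\mathbf U=(X,\mathbf Z)\in[0,1]^{1+L}$ has density $f$. Given $\mathbf U=\mathbf u$, the response has density $q(y|\eta(\mathbf u))$, where

$$q(y|\mu)=\exp\{y\mu-\Psi(\mu)\}$$

relative to a fixed nondegenerate measure, and $\Psi$ is finite on $\mathbb R$. Normal regression with known variance, logistic regression and Poisson regression are included.

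The members of $\mathcal S$ are called *terms*, and $\#(s)$ is the *order* of $s$. Every subset of a term is a term, and each of the $L\ge1$ indices belongs to some term. Fix $M>1$ and $p>0$.

**Condition 2.1.** $M^{-1}\le f\le M$.

**Condition 2.2.** The function $\eta$ has the form (1.1) with $|\beta|\le M$. The derivatives of each $\eta_s$ of order less than $p$ are bounded by $M$. Those of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p+1-\lceil p\rceil$ and constant $M$.

Let $\mathcal P$ be the set of distributions satisfying both conditions. Estimates may depend on $\mathcal S$, $p$, $M$ and $\Psi$. The *minimax exponent* $\gamma^*$ is the supremum of the numbers $\gamma$ for which some sequence of estimates satisfies $\sup_{\mathcal P}P(|\hat\beta-\beta|>n^{-\gamma})\to0$. A parametric submodel shows that $\gamma^*\le1/2$.

### 2.2. Rates of convergence

For $t=0,1,\dots,d$, let $I_t$ be the union of the terms of order greater than $t$, and set

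$$D_t=\#(I_t),\qquad \kappa_t=\max(d+t,\;D_t+2p),\qquad \kappa=\min_t\kappa_t .$$

If $p<d/2$, then $d+2p\le\kappa\le2d$. If $p\ge d/2$, then $2p/\kappa\ge1/2$. The following lower bound is proved in Appendix A.

**Theorem 2.1.** *For every hierarchical $\mathcal S$, every $p<d/2$ and every $\epsilon>0$,*

$$\liminf_n\ \inf_{\hat\beta}\ \sup_{\mathcal P}P\big(|\hat\beta-\beta|>n^{-2p/\kappa-\epsilon}\big)\ge\tfrac12 .$$

Call $t$ *separating* if each term is either contained in $I_t$ or disjoint from it. The next result is proved in Appendix B.

**Theorem 2.2.** (i) *For every $\mathcal S$ and $p$, $\gamma^*\ge\min(1/2,p/d)$. If $p>d/2$, there is an estimate with $\hat\beta-\beta=O_P(n^{-1/2})$ uniformly over $\mathcal P$.*

(ii) *Suppose $p\le1$ and $p<d/2$. If $t$ is separating, or if $D_t+t\le\kappa_t$, then $\gamma^*\ge2p/\kappa_t$.*

**Corollary 2.1.** *The minimax exponent equals $\min(1/2,2p/\kappa)$ in each of the following cases:*

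(a) *$d\le2$, with $p$ arbitrary;*

(b) *$p\le1$, and any two maximal terms that intersect have the same order;*

(c) *$D_{d-1}+2p\ge2d$.*

**Proof.** If $p\ge d/2$, apply Theorem 2.2(i). Let $p<d/2$. Then (a) is a special case of (b), and under (b) every $t$ is separating. Under (c), $\kappa=2d$. In each case Theorems 2.1 and 2.2 agree. ∎

### 2.3. Structural models

**Two-factor interactions.** Let $d=2$, and let $D=D_1$ be the number of covariates that take part in an interaction. Then $\gamma^*$ is as follows.

| Model | $p\le1/2$ | $1/2\le p\le1$ | $p\ge1$ |
|---|---|---|---|
| $D=L=2$ | $p/(p+1)$ | $p/(p+1)$ | $1/2$ |
| $D=2<L$ | $2p/3$ | $p/(p+1)$ | $1/2$ |
| $D=3$ | $2p/(2p+3)$ | $p/2$ | $1/2$ |
| $D\ge4$ | $p/2$ | $p/2$ | $1/2$ |

All these models have the same optimal rate for $\eta$. For $\beta$ they have four different exponents when $p<1/2$. In this range an extra main effect is costly when $D=2$ and free when $D=3$.

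**Models of a single order.** Suppose every maximal term has order $d$, and let $p\le1$ and $p<d/2$. Then

$$\gamma^*=\max\Big(\frac pd,\ \frac{2p}{2p+L}\Big).$$

The second expression is the exponent for an unrestricted $p$-smooth function of all $L$ covariates. Hence the ANOVA structure does not improve the exponent for $\beta$ when $L\le2d-2p$.

**Remark 2.1.** Theorem 2.1 extends to any larger model in which $\beta$ retains its meaning, including models that allow misspecification. It also applies in the two contexts treated in detail by Huang (2001). A counting process observed on $[0,1]$ with constant intensity $\exp\eta(\mathbf U)$ reduces by sufficiency to Poisson regression. Taking the dominating measure of $q$ to be Lebesgue measure on $[0,1]$ gives a conditional density model.

## 3. Two Interactions and a Main Effect

Consider the model

$$\eta=\beta x+\eta_{12}(z_1,z_2)+\eta_{13}(z_1,z_3)+\eta_4(z_4),\qquad p<1/2.\tag{3.1}$$

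Its minimax exponent $2p/(2p+3)$ exceeds $p/2$. Nevertheless, the following holds; see Appendix C.

**Proposition 3.1.** *In model (3.1), let the design be uniform and let $\epsilon>0$. With probability tending to one, there is a function $\eta$ satisfying Condition 2.2 with $\beta\ge n^{-p/2-\epsilon}$ and $\eta(\mathbf U_i)=0$ for all $i$.*

Given the design, this function cannot be distinguished from zero. Thus no error bound that holds conditionally on a typical design, uniformly in $\eta$, has an exponent above $p/2$. The design is ancillary, and yet conditioning on it costs a power of $n$. Robins and Ritov (1997) describe a related phenomenon for a known sampling mechanism. Here the design density is unknown and has no smoothness.

The idea behind the faster estimate is as follows. Take $J\asymp n^{2/(2p+3)}$. About $J^{2p}$ pairs of observations agree to within $1/J$ in $(z_1,z_2,z_3)$, and differencing these pairs removes both interactions. There are too few pairs to remove the $J$ parameters needed for $\eta_4$, so we estimate $\eta_4$ from other observations. That estimate is biased by the unresolved parts of the interactions. Under Condition 2.1, however, the bias passes through operators of bounded Hilbert–Schmidt norm, and so it lies near a space of dimension much smaller than $J^{2p}$. We learn this space from the covariates and choose the weights of the pairs to annihilate it.

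## 4. Conclusion

Under bounds on the design density alone, the best exponent for the linear coefficient is $1/2$ exactly when $p\ge d/2$. Below this threshold it is not determined by the interaction order. Corollary 2.1 finds it for all models with at most two-factor interactions and for a broad class of higher order models.

We have not identified factors of size $n^{o(1)}$. For $d\ge3$ and $\kappa<2d$, we do not claim that Theorem 2.1 is sharp when $p>1$, or when no minimizing $t$ meets the conditions of Theorem 2.2(ii).

## Appendix A. Proof of Theorem 2.1: the lower bound

Fix $\kappa'\in(d,\kappa)$, and set $t=\lfloor\kappa'-d\rfloor<d$ and $J=\lceil n^{2/\kappa'}\rceil$. For some $\epsilon_0>0$,

$$nJ^{-d}\le n^{-\epsilon_0},\qquad n^2J^{-d-t-1}\le n^{-\epsilon_0}.\tag{A.1}$$

Since $d+t\le\kappa'<\kappa_t$, we have $D_t+2p>\kappa'$, and therefore

$$n^2J^{-D_t}\le J^{2p}.\tag{A.2}$$

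Only the collection $\mathcal T$ of terms of order greater than $t$ will be used. Fix a term $s_0$ of order $d$.

### Geometry of the design

A *layer* is a pair $r=(s,a)$ with $s\in\mathcal T$ and $a\in\{0,1\}^s$. Its *cells* are the nonempty sets

$$Q=\{\mathbf z:\ j_l-1\le Jz_l<j_l+1,\ l\in s\},\qquad j_l\equiv a_l \pmod 2 .$$

Each $\mathbf z$ lies in exactly one cell $Q_r(\mathbf z)$ of each layer. The layers and cells of $s_0$ are *primary*, and the others are *secondary*.

Take a smooth $\varphi\ge0$ supported in $(-1,1)$ whose integer translates sum to one. Set $B_Q(\mathbf z)=\prod_{l\in s}\varphi(Jz_l-j_l)$ and $B_r(\mathbf z)=B_{Q_r(\mathbf z)}(\mathbf z)$. For each $s$, the $B_r$ of its layers sum to one.

A design point is *isolated* if none of its primary cells contains another point. Discard the isolated points, and join two remaining points if they share a cell. The resulting connected sets are called *components*. Within a component, the *$s$-clusters* are the connected sets obtained by using only cells of $s$.

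Let $A$ be the incidence matrix of a component, with one row for each point and one column for each pair consisting of a term $s$ and an $s$-cluster. The component is *regular* if the rows of $A$ are linearly independent, and *singular* otherwise.

For a regular component and a vector $\mathbf x=(x_i)$, form $A^T(AA^T)^{-1}\mathbf x$. For a cell $Q$ of $s$ that meets the component, let $v_Q(\mathbf x)$ be the entry of this vector for the $s$-cluster that $Q$ meets. The partition of unity gives, at each point of the component,

$$\sum_rB_r(\mathbf z_i)\,v_{Q_r(\mathbf z_i)}(\mathbf x)=x_i .\tag{A.3}$$

For singular components set $v_Q=0$.

**Lemma A.1.** *Suppose (A.1) holds and $f\le M$. There is a constant $k$ such that, with high probability, no component has more than $k$ points. The expected number of singular components with at most $k$ points is $O(n^2J^{-D_t})$.*

**Proof.** Call a set of $j$ points *linked* if it is connected through shared cells and each member shares a primary cell with another member. Such a set has $h\le j/2$ clusters for $s_0$. Take a spanning tree in each of them, with edges labeled $s_0$, and join these trees by $h-1$ edges labeled by other terms. An edge labeled $s$ forces its endpoints to differ by at most $2/J$ in each coordinate of $s$. For a given labeled tree, the expected number of realizations is therefore at most

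$$Cn^jJ^{-d(j-h)-(t+1)(h-1)}=Cn^2J^{-d}\,(nJ^{-d})^{j-2h}\,(n^2J^{-d-t-1})^{h-1}.\tag{A.4}$$

By (A.1), this is at most $Cn^2J^{-d}n^{-\epsilon_0(j/2-1)}$. A component with more than $k$ points contains a linked set of size $k+1$ or $k+2$: start from a pair in a primary cell, and repeatedly add a neighbor together with, if needed, a point sharing a primary cell with it. The first assertion follows for large $k$.

Now consider a singular component with at most $k$ points, with a tree as above. Let $E$ be the support of a linear dependence among the rows of $A$. Every cluster that meets $E$ contains at least two points of $E$. Let $i\in E$ be a leaf of the smallest subtree containing $E$. All paths from $i$ to other points of $E$ begin with the same edge. This edge has label $s_0$, because one such path stays in the $s_0$-cluster of $i$.

For each $l\in I_t\setminus s_0$, choose $s\in\mathcal T$ containing $l$ and a point $i_l\in E\setminus\{i\}$ in the $s$-cluster of $i$. The $l$th coordinates of $i$ and $i_l$ differ by at most $2k/J$. The edge $\{i,i_l\}$ and the tree edges whose labels contain $l$ form a forest, since $l\notin s_0$. Integrating one coordinate at a time, we gain a factor $C/J$ in (A.4) for each of these $D_t-d$ coordinates. Summing over the boundedly many choices proves the second assertion. ∎

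### The priors

Fix $\epsilon_1>0$ and set $\tau=n^{-\epsilon_1}$. Choose an integer $m$ with $n(\tau^{m+1}+J^{-p(m+1)})\to0$.

Each cell $Q$ of layer $r$ receives a type $\omega_Q\in\{1,\dots,K\}$, drawn according to weights $\pi_r(\omega)$. A primary cell also receives $\nu_Q$, uniform on $\{0,\dots,m\}$, and $\sigma_Q$, equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. All these variables are independent. Note that $E\sigma_Q=0$ and $E\sigma_Q^j>0$ for $j\ge2$. The *coefficient* of the cell is $\zeta_Q=\xi_r(\omega_Q)+\nu_Q$, where the $\xi_r(\omega)$ are real numbers and $\nu_Q=0$ for secondary cells.

Let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the nodes $0,\dots,m$, and set $\Phi(\nu,\theta)=\sum_{j=0}^m\ell_\nu(j-\theta)$. Then $\Phi(\nu,0)=1$, and for every polynomial $h$ of degree at most $m$,

$$E[\Phi(\nu_Q,\theta)h(\nu_Q)]=E\,h(\nu_Q-\theta).\tag{A.5}$$

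Let $\rho$ be a vector with one entry $\rho_0$ and one entry $\rho_r$ for each secondary layer, and let $b$ be a real number. For a point with cells $(Q_r)$, define

$$\theta=b\rho_0+\sum_{r\text{ secondary}}\rho_r\zeta_{Q_r},$$

$$F=\prod_{r\text{ primary}}\Phi(\nu_{Q_r},\theta)+\Big\{\prod_{r\text{ primary}}(1+\sigma_{Q_r})-1\Big\}\sum_{|\alpha|\le m}G_\alpha\big((\omega_{Q_r})_r\big)\rho^\alpha ,$$

where the $G_\alpha$ are real arrays. At $\mathbf u=(x,\mathbf z)$ we shall substitute $\rho_0=\tau x$ and $\rho_r=\tau B_r(\mathbf z)$, and take

$$f=\frac{F}{\int F},\qquad \eta=\delta\Big\{\sum_{r\text{ primary}}B_r(\mathbf z)\zeta_{Q_r(\mathbf z)}+\theta\Big\},\qquad\delta=c_0J^{-p}.\tag{A.6}$$

This $\eta$ has the form (1.1) with $\beta=\delta b\tau$. It remains to choose $\vartheta=(\pi,\xi,G)$.

A *pattern* is a set of at most $k$ points with a partition into cells for each layer, which is connected and has no isolated point. We also admit the trivial patterns consisting of one cell and no points. A *decorated pattern* $H$ carries in addition a multi-index $\alpha_i$ with $|\alpha_i|\le m$ at each point, and an integer $0\le j_Q\le m$ at each cell.

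Give each point $i$ its own vector $\rho_i$ of indeterminates, and let $F_i$ be its factor $F$. Let $T_H(\vartheta,b)$ be the coefficient of $\prod_i\rho_i^{\alpha_i}$ in

$$\sum_{(\omega_Q)}\ \prod_Q\pi_{r(Q)}(\omega_Q)\ E_{\nu,\sigma}\Big[\prod_iF_i\prod_Q\zeta_Q^{j_Q}\Big],\tag{A.7}$$

where $r(Q)$ is the layer of $Q$. Taking one coordinate for each isomorphism class of decorated patterns, we obtain a polynomial map $T$ into some $\mathbb R^{N_0}$. This map does not depend on $n$, and $N_0$ does not depend on $K$. For now the weights are arbitrary real numbers.

**Lemma A.2.** *For some $K$, the derivative of $T(\cdot,0)$ is surjective at a dense set of points $\vartheta$.*

**Proof.** If $H$ has $j$ points, then $T_H$ has degree at most $j$ in $G$. Its homogeneous part of degree $j$ is

$$T_H^\circ=c_H\sum_{(\omega_Q)}\prod_Q\pi_{r(Q)}(\omega_Q)\,e_{r(Q),j_Q}\big(\xi_{r(Q)}(\omega_Q)\big)\prod_iG_{\alpha_i}\big((\omega_{Q_r(i)})_r\big).$$

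Here $e_{r(Q),h}(\xi)=E(\xi+\nu_Q)^h$ is monic of degree $h$, and

$$c_H=E\prod_i\Big\{\prod_{r\text{ primary}}(1+\sigma_{Q_r(i)})-1\Big\}.$$

On expanding $c_H$, each point selects a nonempty set of its primary cells, and every summand has nonnegative expectation. The summand in which each point selects exactly its shared primary cells has positive expectation. Thus $c_H>0$.

First take $K=k$. Expand the $T_H^\circ$ in the basis formed by monomials in $\pi$ and $G$ times products of the $e_{r,h}(\xi_r(\omega))$ in distinct variables. The basis elements in which no weight is repeated come exactly from assignments of types that are injective within each layer. Every $H$ has such an assignment. The resulting element determines $H$ up to isomorphism: the weights list the cells, the factors $e_{r,h}$ give the $j_Q$, and the factors $G_\alpha$ list the points with their cells and multi-indices. Hence the $T_H^\circ$ are linearly independent.

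They all vanish at $\pi=0$, so no nontrivial linear combination is constant. Consequently there are points $\vartheta^1,\dots,\vartheta^{N_0}$ at which the ranges of the derivative of $T^\circ$ together span $\mathbb R^{N_0}$.

Now take $K=kN_0$. Divide the types into $N_0$ blocks, use $\vartheta^a$ on block $a$, and set $G=0$ on tuples that mix blocks. Since patterns are connected, $T^\circ$ at this point equals $\sum_aT^\circ(\vartheta^a)$, identically in the $\vartheta^a$. So its derivative there is surjective.

Finally, $\lambda^{-j}T_H(\pi,\xi,\lambda G,0)\to T_H^\circ(\pi,\xi,G)$ coefficientwise as $\lambda\to\infty$. Therefore the derivative of $T(\cdot,0)$ is surjective somewhere. One of its maximal minors is then a nonzero polynomial, which is nonzero on a dense set. ∎

Choose such a point $\vartheta_0$ with positive weights and with $G$ small. The first prior uses $(\vartheta_0,b=0)$.

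Define $T'_H$ as the same coefficient of (A.7) at $(\vartheta_0,0)$, but with each factor $\zeta_Q^{j_Q}$ replaced by $(\zeta_Q-\tilde v_Q)^{j_Q}$, where

$$\tilde v_Q=\begin{cases}\tau^2\,v_Q((\rho_{i0})_i),&Q\text{ primary},\\ \tau\,v_Q((\rho_{i0})_i),&Q\text{ secondary}.\end{cases}$$

The factors $F_i$ are left unchanged, and $v_Q=0$ for trivial patterns. The construction of $v_Q$ commutes with isomorphisms, so $T'$ is a well-defined point of $\mathbb R^{N_0}$. Moreover $T'=T(\vartheta_0,0)+O(\tau)$. By the implicit function theorem, for large $n$ there is $\vartheta_1$, tending to $\vartheta_0$, with

$$T(\vartheta_1,\tau^2)=T'.\tag{A.8}$$

The second prior uses $(\vartheta_1,b=\tau^2)$.

The trivial patterns show that $\sum_\omega\pi_r(\omega)$ is the same for both priors. We may therefore normalize the weights without affecting (A.8). They also show that the moments of each $\zeta_Q$ up to order $m$ agree. Write $E_0$ and $E_1$ for expectation under the two laws of the cell variables.

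Since $\theta=O(\tau)$ and $G$ is small, $F$ is as close to one as we wish. The coefficients $\zeta_Q$ are bounded. Hence (A.6) satisfies Conditions 2.1 and 2.2 when $c_0$ is small and $n$ is large. The two values of $\beta$ are $0$ and $\beta_n=\delta\tau^3$.

### Comparison of the mixtures

For $a=0,1$, let $P_a$ have density proportional to

$$E_a\prod_{i=1}^nF(\mathbf u_i)\,q(y_i|\eta(\mathbf u_i)).$$

This is a mixture of $n$-fold products of members of $\mathcal P$, with the prior reweighted by $(\int F)^n$. Let $\mathcal E$ be the event that all components have at most $k$ points and at most $J^{2p}/\tau$ of them are singular. Lemma A.1 is uniform in $f$, so (A.2) gives $P_a(\mathcal E)\to1$.

Consider a component of a design in $\mathcal E$, and a polynomial $h$ in its coefficients $\zeta=(\zeta_Q)$, of degree at most $m$ and with bounded coefficients. By (A.8),

$$E_1\Big[h(\zeta)\prod_iF_i\Big]=E_0\Big[h(\zeta-\tilde v)\prod_iF_i\Big]+O(\tau^{m+1}),\tag{A.9}$$

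where the products run over the component. Indeed, the two expectations are polynomials in the $\rho_i$, of bounded degree and with bounded coefficients, and they can differ only in monomials of degree greater than $m$.

We also use the following consequence of Taylor's formula in $L_1$ for products of boundedly many densities $q(\cdot|\mu_i)$. If two laws of $(\mu_i/\delta)$ are supported in a fixed bounded set and their moments up to order $m$ differ by $O(\tau^{m+1})$, then the corresponding mixtures are at $L_1$ distance $O(\tau^{m+1}+\delta^{m+1})=o(1/n)$.

*Isolated points.* The variables of the primary cells of an isolated point occur in no other factor, so we can integrate them out. The second summand of $F$ contributes zero. By (A.5) and the partition of unity, for every polynomial $h$ of degree at most $m$,

$$E_a[F\,h(\eta/\delta)\mid\text{all other cells}]=E_0\,h\Big(\sum_{r\text{ primary}}B_r\zeta_{Q_r}\Big).$$

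Thus the point contributes the factor one to the design density. Its response density is within $o(1/n)$ in $L_1$ of a density that depends neither on $a$ nor on the other cells.

*The design.* Different components share no cells. The design density is therefore proportional to the product over components of $E_a\prod_iF_i$. By (A.9) with $h=1$, the ratio of the two products is $1+o(1)$ uniformly on $\mathcal E$. Since $P_a(\mathcal E)\to1$, the two design distributions are $o(1)$ apart in total variation.

*The responses.* Given a design in $\mathcal E$, the law of the responses is, up to $o(1)$ in total variation, a product over isolated points and components. The factors for isolated points do not depend on $a$.

In a regular component, (A.3) shows that replacing $\zeta$ by $\zeta-\tilde v$ lowers $\eta(\mathbf u_i)/\delta$ by $\tau^3x_i$, which cancels the linear term exactly. By (A.9), the two response laws of this component are $o(1/n)$ apart.

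In a singular component $\tilde v=0$. The second response law is then within $o(1/n)$ of the law obtained from the first by adding $\beta_nx_i$ to each canonical parameter. By joint convexity, this shift has squared Hellinger distance at most $C\beta_n^2$. The sum over singular components is at most $C\beta_n^2J^{2p}/\tau=O(\tau^5)$.

Hence $P_0$ and $P_1$ are $o(1)$ apart in total variation. Every estimate therefore errs by at least $\beta_n/2$ with probability at least $1/2-o(1)$ at some member of $\mathcal P$. Since $\beta_n\asymp n^{-2p/\kappa'-3\epsilon_1}$, the theorem follows on taking $\kappa'$ close to $\kappa$ and $\epsilon_1$ small. ∎

## Appendix B. Proof of Theorem 2.2: the upper bounds

Divide the sample into five parts of nearly equal size. Regard $x$ as coordinate $0$, and set $\mathcal S^+=\mathcal S\cup\{\{0\}\}$.

### Preliminary estimates

**Lemma B.1.** *Let $\mathbf x\in[-1,1]^m$ have independent entries with variances at least $c$, and let $\mathbb L\subset\mathbb R^m$ be a fixed subspace of dimension at most $m/2$. With probability $1-O(1/m)$, there is a vector $\mathbf w\perp\mathbb L$ with $\mathbf w^T\mathbf x=1$ and $|\mathbf w|^2\le C/m$.*

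**Proof.** Let $\Pi$ be the projection onto $\mathbb L^\perp$. Then $|\Pi\mathbf x|^2$ has mean at least $cm/2$ and variance at most $C(|\Pi E\mathbf x|^2+\operatorname{tr}\Pi)\le Cm$. Take $\mathbf w=\Pi\mathbf x/|\Pi\mathbf x|^2$. ∎

Divide the range of coordinate $l$ into $k_l$ equal intervals. Let $P_l$ be the projection, in that coordinate, onto piecewise polynomials of degree $\lceil p\rceil-1$, and let $E_l$ be integration over that coordinate. The operator

$$P=\sum_{s\in\mathcal S^+}\prod_{l\in s}(P_l-E_l)\prod_{l\notin s}E_l$$

is the orthogonal projection onto an ANOVA space $\mathbb G$. Set $N=\max_{s\in\mathcal S^+}\prod_{l\in s}k_l$. The kernel $\mathcal K$ of $P$ satisfies $|\mathcal K|\le CN$ and $\|\mathcal K(\mathbf u,\cdot)\|^2\le CN$.

**Lemma B.2.** *Given $\varrho<1$, there are $\varrho'<1$ and a norm $\|\cdot\|_*$ such that $\|P(hg)\|_*\le\varrho'\|g\|_*$ whenever $|h|\le\varrho$. On $\mathbb G$ this norm is equivalent to the supremum norm, and $\|Pg\|_*\le C\|g\|_\infty$ for every bounded $g$. The constants do not depend on the $k_l$.*

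**Proof.** For a set $a$ of coordinates, let $\|g\|_a$ be the largest root mean square of $g$ over the slabs obtained by confining each coordinate in $a$ to one of its intervals. Expanding $P$ in these coordinates gives

$$P=\sum_{a'\subset a}\ \prod_{l\in a'}P_l\prod_{l\in a\setminus a'}E_l\ C_{a'},$$

where the $C_{a'}$ are bounded operators in the remaining coordinates and $C_a$ is an orthogonal projection. The summand for $a'$ produces a function that does not depend on the coordinates in $a\setminus a'$. Hence

$$\|Pg\|_a\le\|g\|_a+C\sum_{a'\subsetneq a}\|g\|_{a'}.$$

Set $\|g\|_*=\sum_a\epsilon^{\#(a)}\|g\|_a$. Then $\|Pg\|_*\le(1+C\epsilon)\|g\|_*$ and $\|hg\|_*\le\varrho\|g\|_*$, so a small fixed $\epsilon$ gives the contraction. Clearly $\|g\|_*\le C\|g\|_\infty$. The reverse inequality on $\mathbb G$ follows by taking $a$ to contain all coordinates, since the polynomial degree is bounded. ∎

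**Lemma B.3.** (i) *There is an estimate with $\|\tilde\eta-\eta\|_\infty=\tilde O(n^{-p/(2p+d)})$ with high probability.*

(ii) *Suppose $N\le Cn/\log^4n$, and let $R$ be a response whose conditional mean $\phi(\mathbf U)$ and conditional variance are bounded. Let $g^*$ be the projection of $\phi$ onto $\mathbb G$ in $L_2(f)$. There is an estimate $\hat g\in\mathbb G$ with $\|E\hat g-g^*\|_\infty=O(1/n)$ and $\operatorname{Var}\langle\hat g,a\rangle=\tilde O(\|a\|^2/n)$ for all $a\in\mathbb G$.*

**Proof.** Divide the data into $\ell=\lceil\log^2n\rceil$ batches, and let $\hat E_j$ denote the average over batch $j$. Starting from $g_0=0$, set

$$g_{j+1}=g_j+\lambda\hat E_j\big[\{Y-\psi(g_j(\mathbf U))\}\mathcal K(\mathbf U,\cdot)\big],\qquad 0\le j<\ell.$$

For (i), let $\psi=\Psi'$ on a compact interval containing all possible values of $\eta$, continued linearly outside it, so that $c\le\psi'\le C$. Take $\lambda>0$ small and all $k_l$ equal to $k\asymp n^{1/(2p+d)}$. Since $\|P\eta-\eta\|_\infty\le Ck^{-p}$, the errors $e_j=g_j-P\eta$ satisfy

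$$e_{j+1}=P(h_je_j)+O(k^{-p})+\chi_j ,$$

where $0\le h_j\le\varrho<1$ and $\chi_j$ is the centered sampling error. While $g_j$ is bounded, Bernstein's inequality and a union bound over a grid of polynomial size give $\|\chi_j\|_\infty=\tilde O(\sqrt{N/n})$ with conditional probability at least $1-n^{-2}$. By Lemma B.2 and induction, the $g_j$ remain bounded, and $\tilde\eta=g_\ell$ has the stated accuracy.

For (ii), replace $Y$ by $R$ and $\psi$ by the identity. Let $Sg=P((1-\lambda f)g)$. Then $Eg_{j+1}=SEg_j+\lambda P(f\phi)$. By Lemma B.2, the functions $Eg_j$ are uniformly bounded and converge geometrically to $g^*$.

Also $g_j-Eg_j=\sum_{i<j}S^{j-1-i}\chi_i$, where the $\chi_i$ are martingale differences and $S$ is self-adjoint on $\mathbb G$ with $\|S\|\le\varrho$. With $v_i=\sup_{\mathbf u}\operatorname{Var}g_i(\mathbf u)$, it follows that

$$\operatorname{Var}\langle g_j,a\rangle\le\frac{C\ell}n\Big(1+\max_{i<j}v_i\Big)\|a\|^2 .$$

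Taking $a=\mathcal K(\mathbf u,\cdot)$ and using $N\ell/n\to0$, we get $v_j\le1$ by induction. Set $\hat g=g_\ell$. ∎

Compute $\tilde\eta$ from the first part of the sample, and condition on an outcome for which the bound in (i) holds. For the remaining observations define

$$R=\tilde\eta(\mathbf U)+\frac{Y-\Psi'(\tilde\eta(\mathbf U))}{\Psi''(\tilde\eta(\mathbf U))}=\eta(\mathbf U)+r(\mathbf U)+\varepsilon .$$

Here $\varepsilon$ has conditional mean zero and bounded conditional variance, and Taylor's formula gives

$$\|r\|_\infty=\tilde O(n^{-2p/(2p+d)}).\tag{B.1}$$

### Proof of (i)

Use the piecewise polynomial ANOVA space for $\mathcal S$ with about $cn^{1/d}$ intervals per coordinate. For small $c$, its dimension is at most half the size of the second part of the sample. Given the $\mathbf Z_i$, the $X_i$ are independent with variances bounded below. Lemma B.1 provides weights that annihilate this space and satisfy $\sum w_iX_i=1$, $\sum w_i^2\le C/n$, and hence $\sum|w_i|\le C$. Then

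$$\sum w_iR_i-\beta=O_P(n^{-1/2}+n^{-p/d}+\|r\|_\infty).$$

Now use (B.1). The number $2p/(2p+d)$ is at least $\min(1/2,p/d)$, and it exceeds $1/2$ when $p>d/2$. ∎

### Proof of (ii): close pairs

By (i), we may assume $\kappa_t<2d$, so that $t<d$. Fix $\kappa'\in(\kappa_t,2d)$, let $J\asymp n^{2/\kappa'}$ be a power of two, and set $\delta=J^{-p}$. It suffices to obtain an error of order $\tilde O(\delta)$ in probability. Since $\kappa'>d+2p$, (B.1) gives $\|r\|_\infty\le\delta$ for large $n$. Since $p\le1$, all piecewise polynomials are now step functions.

Partition the coordinates in $I_t$ into cubes of side $1/J$. From each cube containing at least two observations of the fifth part, select the first two. The number $m$ of pairs has mean of order $n^2J^{-D_t}$, because $nJ^{-D_t}\to0$. Its variance is at most its mean, since multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). Thus, with high probability,

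$$m\asymp J^{\kappa'-D_t},\qquad J^{2p}=o(m).$$

Let $\Delta_j$ denote the difference within pair $j$. Suppose $\mathbb W$ is a space of functions of $\mathbf z$, independent of the fifth part and of dimension $o(m)$. By Lemma B.1, conditionally on the $\mathbf Z_i$, there is with high probability a functional $\Gamma=\sum_jw_j\Delta_j$ with

$$\Gamma(X)=1,\qquad\Gamma(g)=0\ \text{ for } g\in\mathbb W,\qquad\sum w_j^2\le C/m .$$

Let $\eta^{\rm out}$ be the sum of the $\eta_s$ with $s\not\subset I_t$. Each of the other $\eta_s$ changes by $O(\delta)$ within a pair. Hence

$$\Gamma(R)=\beta+\Gamma(\eta^{\rm out})+O_P(\delta).\tag{B.2}$$

Let $\mathbb O$ be the space spanned by the constants and the step functions of resolution $J$ in the terms $s\not\subset I_t$. Its dimension is $O(J^t)$, and it contains a function within $O(\delta)$ of $\eta^{\rm out}$ in supremum norm. If $D_t+t\le\kappa_t$, then $J^t=o(m)$, and the choice $\mathbb W=\mathbb O$ completes the proof.

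### Proof of (ii): the spectral step

In the remaining case $t$ is separating, $D_t>d$ and $t>2p$. Call $\{0\}$ and the nonempty terms contained in $I_t$ *inner*. Let $\mathbf V$ consist of the coordinates of $\mathbf Z$ outside $I_t$. The functions in $\mathbb O$ depend only on $\mathbf V$. Since $2t<\kappa'$, the number $J^t$ is smaller than $n$ by a power of $n$.

Let $k_0\asymp(n/\log^4n)^{1/d}$ be a power of two. We claim that, for some $\epsilon>0$ and large $n$,

$$J^tk^d/n^2\le n^{-\epsilon}(k/J)^{4p},\qquad k_0\le k\le J.\tag{B.3}$$

It is enough to check the endpoints. At $k=J$, use $\kappa'>d+t$. At $k=k_0$, we need $\kappa'(d+4p)>2d(t+4p)$. If $4p\le d$, this follows from

$$(d+t)(d+4p)-2d(t+4p)=(d-t)(d-4p)\ge0 .$$

If $4p>d$, then $d\le3$ and $d/2<t<d$, so $d=3$ and $t=2$. In that case $\kappa'>4+2p$, and $(4+2p)(3+4p)-6(2+4p)=2p(4p-1)>0$. This proves (B.3).

Form $\mathbb G$ with resolution $k_0$ in the inner coordinates and resolution $J$ in $\mathbf V$. Apply Lemma B.3(ii) to the responses $R$ of the second part, with $\phi=\eta+r$. Let $P_{\mathbb O}$ be the orthogonal projection onto $\mathbb O$. On $\mathbb G$ it is integration over the inner coordinates. Set

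$$e=P_{\mathbb O}(g^*-P\eta).$$

Then, in supremum norm,

$$P_{\mathbb O}E\hat g=\eta^{\rm out}+\text{constant}+e+O(\delta).\tag{B.4}$$

**Lemma B.4.** *From the covariates of the third and fourth parts one can construct a space $\mathbb W\subset\mathbb O$ of dimension $O(J^{2p})$ such that $\operatorname{dist}(e,\mathbb W)=\tilde O(\delta)$ with high probability.*

**Proof.** For an inner term $s$ and a power of two $k\in[k_0,J]$, define $T_{s,k}g=P_{\mathbb O}(fg)$ on the step functions $g$ of $\mathbf u_s$ of resolution $k$. This is a compression of the integral operator whose kernel is the joint density of $(\mathbf V,\mathbf U_s)$. Its Hilbert–Schmidt norm is therefore at most $M$. Define also $\Sigma g=P_{\mathbb O}(fg)$ on $\mathbb O$. The spectrum of $\Sigma$ lies in $[1/M,M]$.

We have $\|g^*-P\eta\|\le C\|\phi-P\eta\|\le Ck_0^{-p}$. The same bound holds for $e$ and for each inner ANOVA component of $g^*-P\eta$. Expand the inner terms of $\eta-P\eta$ in differences of successive dyadic averages, up to resolution $J$. The normal equation $P_{\mathbb O}(f(\phi-g^*))=0$ then becomes

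$$\Sigma e=\sum_{s,k}T_{s,k}g_{s,k}+O(\delta),\qquad\|g_{s,k}\|\le Ck^{-p},\tag{B.5}$$

with the remainder measured in $L_2$.

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6) in the following form. Let $\Xi$ be a random matrix of size polynomial in $n$, with $\|\Xi\|\le a$ and $\|E\Xi\Xi^*\|,\|E\Xi^*\Xi\|\le v$. An average of order $n$ independent copies is within $\tilde O(\sqrt{v/n}+a/n)$ of $E\Xi$ with probability at least $1-n^{-2}$.

Let $K_{\mathbf v}\in\mathbb O$ represent evaluation at $\mathbf v$, so that $\|K_{\mathbf v}\|^2\le CJ^t$. The empirical version $\hat\Sigma$ of $\Sigma=E(K_{\mathbf V}\otimes K_{\mathbf V})$ from the fourth part satisfies

$$\|\hat\Sigma-\Sigma\|=\tilde O\big(\sqrt{J^t/n}\big)=o\big((k_0/J)^p\big),\tag{B.6}$$

by (B.3).

Fix $(s,k)$ and write $T=T_{s,k}=E(K_{\mathbf V}\otimes L_{\mathbf U})$, where $L_{\mathbf u}$ represents evaluation in the domain of $T$. Let $\hat T_3$ and $\hat T_4$ be its empirical versions from the third and fourth parts, and set $\Lambda=k^d/n$. With probability at least $1-n^{-2}$, each cube of side $1/k$ in the coordinates $s$ contains $\tilde O(k^{d-\#(s)})$ observations. On this event, Cauchy–Schwarz within cubes gives $\|\hat T_4^*g\|^2\le\tilde O(\Lambda)\langle g,\hat\Sigma g\rangle$. Thus $B=\hat T_4$ satisfies

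$$\|B\|^2=\tilde O(\Lambda),\qquad\max_{\mathbf u}\|BL_{\mathbf u}\|=\tilde O(\Lambda J^{t/2}).$$

So does $B=T$, since $\|T\|\le M$, $\|TL_{\mathbf u}\|\le M$ and $\Lambda\ge c/\log^4n$.

For a fixed $B$ with these bounds, take $\Xi=K_{\mathbf V}\otimes BL_{\mathbf U}$. Then $a=\tilde O(J^t\Lambda)$. The joint density of $(\mathbf V,\mathbf U_s)$ is at most $M$, so we may take

$$v=C\big(J^t\|B\|^2+\|B\|_{\rm HS}^2\big)=\tilde O(J^t\Lambda).$$

Apply this to both terms of

$$\hat T_3\hat T_4^*-TT^*=(\hat T_3-T)\hat T_4^*+T(\hat T_4-T)^*,$$

conditioning on the fourth part for the first term. By (B.3), with high probability and simultaneously for all $(s,k)$,

$$\|\hat T_3\hat T_4^*-TT^*\|\le(k/J)^{2p}.$$

Let $\mathbb W_{s,k}$ be spanned by the leading $j=\lceil(J/k)^{2p}\rceil$ eigenvectors of the symmetric part of $\hat T_3\hat T_4^*$, or by all of them if there are fewer. The $(j+1)$th eigenvalue of $TT^*$ is at most $M^2/j$. By Weyl's inequality, $\|T^*g\|^2\le(M^2+2)(k/J)^{2p}\|g\|^2$ for $g\perp\mathbb W_{s,k}$. Hence

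$$\operatorname{dist}(T_{s,k}g_{s,k},\mathbb W_{s,k})\le C(k/J)^pk^{-p}=C\delta .$$

Set $\mathbb W=\hat\Sigma^{-1}\sum_{s,k}\mathbb W_{s,k}$, which has dimension $O(J^{2p})$. By (B.6), $\|\hat\Sigma^{-1}\|\le2M$ and $\|(\hat\Sigma-\Sigma)e\|\le C\delta$. The sum in (B.5) has $O(\log n)$ terms, and the lemma follows. ∎

Construct $\Gamma$ with this $\mathbb W$, and define

$$\hat\beta=\Gamma(R)-\Gamma(P_{\mathbb O}\hat g).$$

By (B.2) and (B.4),

$$\hat\beta-\beta=-\Gamma(e)-\Gamma\big(P_{\mathbb O}(\hat g-E\hat g)\big)+O_P(\delta).$$

The pairs were selected using only the coordinates in $I_t$. Given those coordinates, the $2m$ selected values $\mathbf V_i$ are independent with densities at most $M^2$. For $g\in\mathbb O$,

$$\Gamma(g)^2\le\frac Cm\sum_ig(\mathbf V_i)^2 .\tag{B.7}$$

Apply (B.7) to the residual of $e$ after projection onto $\mathbb W$, which is independent of the fifth part. Markov's inequality and Lemma B.4 show that $\Gamma(e)$ is of order $\tilde O(\delta)$ in probability.

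With high probability, each cube of side $1/J$ in a term $s\not\subset I_t$ contains $\tilde O(1+mJ^{-\#(s)})$ selected values. Applying (B.7) to the orthogonal ANOVA components of $g$, we find that the squared norm of $\Gamma$ on $\mathbb O$ is $\tilde O(1+J^t/m)$. Since $\hat g$ is independent of $\Gamma$, Lemma B.3(ii) bounds the conditional variance of $\Gamma(P_{\mathbb O}(\hat g-E\hat g))$ by

$$\tilde O\Big(\frac1n+\frac{J^t}{nm}\Big)=\tilde O(1/m)=\tilde O(\delta^2).$$

This completes the proof. ∎

## Appendix C. Proof of Proposition 3.1: conditioning on the design

Take $J=\lceil n^{1/2+\epsilon}\rceil$. Use the construction of Appendix A with $t=1$, so that $\mathcal T=\{\{1,2\},\{1,3\}\}$ and (A.1) holds. Define cells and functions $B_Q$ for the term $\{4\}$ in the same way. By Lemma A.1, with high probability all components have bounded size and at most $m=Jn^{-\epsilon}$ of them are singular.

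Merge singular components that share a cell of $\{4\}$ into groups. The fourth coordinates are independent of the others, so the expected number of connected sets of $j$ singular components is $O(m(m/J)^{j-1})$. Hence the groups have bounded size with high probability.

Form the incidence matrix of each group using the clusters of all three terms. A dependence among its rows would give a bounded number $j\ge2$ of points such that, in each of the four coordinates, every point is within $C/J$ of another one. The expected number of such sets is $O(n^jJ^{-2j})=o(1)$. With high probability, therefore, all these matrices have independent rows.

As in (A.3), we can now interpolate the values $X_i$ on every group by a combination of the $B_Q$. Give all unused cells of $\{4\}$ the coefficient zero, and call the resulting main effect $g_4$. On each regular component, use its own cells and (A.3) to interpolate $X_i-g_4(Z_{i4})$. Finally, correct the value at each isolated point through its primary cells, which contain no other point.

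Only finitely many incidence matrices can occur, so all coefficients are bounded. We obtain $g=g_{12}+g_{13}+g_4$ with $g(\mathbf Z_i)=X_i$ for every $i$. For small $c$, the function $\eta=cJ^{-p}\{x-g(\mathbf z)\}$ satisfies Condition 2.2 and vanishes on the design. Since $p<1$, its linear coefficient is at least $n^{-p/2-\epsilon}$ for large $n$. ∎
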